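\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathrm{E}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\pr}{\mathrm{pr}}
\DeclareMathOperator{\Lim}{Lim}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Feedback Achieves the Constrained Capacity of Large Random Matrix Systems in Polynomial Time under Single Crossing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the large random matrix system (LRMS) $y=Ax+n$ with an IID complex Gaussian matrix, a finite constellation, and fixed load and SNR. Existing arguments that approximate message passing (AMP) reaches the constrained capacity need a code whose transfer curve matches that of the detector. We prove that, given noiseless feedback of $(A,y)$ and shared random bits, every rate below the constrained capacity is achievable with polynomial-time encoding and decoding. The only condition on the load, SNR and input law is that the state evolution of un-coded AMP has a single fixed point. Neither curve matching nor state evolution for coded signals is assumed, and the result covers parameters for which no matched code exists. The main step concerns simulated annealing. Across any compact SNR interval on which the fixed point is unique and transversal, a bounded number of sweeps follows the posterior to within an arbitrarily small relative entropy per symbol.
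\end{abstract}

\section{Introduction}
A large random matrix system (LRMS) is the channel
\begin{equation}\label{eq:model}
y=Ax+n,
\end{equation}
where $A$ is an $M\times N$ matrix with independent and identically distributed (IID) Gaussian entries, $n$ is Gaussian noise, and the entries of $x$ lie in a finite constellation. The constrained capacity $C$ of this channel is known \cite{Barbier,Reeves}. Achieving it efficiently is a separate problem, since the likelihood of one symbol is already a sum of exponentially many terms.

Approximate message passing (AMP) \cite{Donoho,Bayati} alternates a linear detector (LD) with a non-linear detector (NLD). It attains the minimum mean square error (MMSE) for un-coded $x$ when the two transfer curves cross only once. Liu, Liang, Ma and Li Ping \cite{Liu} asked whether single crossing also lets such a receiver attain $C$. They identified $C$ with an area bounded by the two curves, and obtained capacity optimality under two more hypotheses: state evolution (SE) remains valid with a decoder in the loop, and some code has an MMSE curve that traces the boundary of this area. For non-Gaussian signaling they left the existence of that code as a conjecture. Extensions to other matrix ensembles also rely on curve matching \cite{OAMP,RM}. Rigorous SE is available for short per-user codes \cite{XLiu}, and spatial coupling helps when $A$ can be designed \cite{Hsieh}. To our knowledge, single crossing alone has not been shown to permit reaching $C$ in polynomial time, with or without feedback.

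This paper shows that it does when feedback is available. Feedback cannot increase the capacity of a memoryless channel \cite{Shannon}. Its role here is to reduce computation.

The construction draws on three existing ideas: (i) feedback reduces channel coding to compressing the input given the output \cite{Ahlswede,Ooi}; (ii) bits-back coding turns annealed importance sampling \cite{Neal} into a compressor \cite{Townsend,Ruan}; and (iii) a Markov chain becomes locally stationary long before it mixes \cite{LSD}. What was missing is a proof that annealing stays near equilibrium. Samplers based on stochastic localization \cite{EMS} need AMP to succeed at every level of side information. It was predicted in \cite{Ghio} that this can fail where Markov chains still work. For spherical spin glasses, annealing is analyzed up to the localization threshold in \cite{HMRW}. For linear models, the long-time analysis of Langevin dynamics in \cite{Fan} assumes an approximate time-translation invariance. We need no such condition. Our contributions are as follows.
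\begin{itemize}
\item Under single crossing, we achieve every rate below $C$ in polynomial time, for any finite constellation, using noiseless feedback of $(A,y)$ and shared random bits (Theorem~\ref{thm:main}). This includes parameters at which curve matching is impossible (Proposition~\ref{prop:match}).
\item We prove that annealing with a bounded number of sweeps follows the posterior of the LRMS, in relative entropy per symbol, wherever the crossing is unique and transversal (Theorem~\ref{thm:anneal}). The proof freezes a small block of symbols to show that every locally stationary state reached by the chain solves the fixed-point equations of AMP.
\end{itemize}
The results are asymptotic. The number of sweeps comes from a compactness argument, and the polynomial running time is not optimized.

\section{Preliminaries}
This section recalls the capacity formula and AMP, and defines the Markov chain. Logarithms are natural, $|\cdot|$ is the Euclidean norm, and $D(\cdot\|\cdot)$ is relative entropy.

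\subsection{Scalar Channel and LRMS Capacity}
Let $P_X$ be a positive probability law on a finite set $\mathcal S\subset\mathbb C$ with at least two points. Define
\[
p_{\theta,\rho}(a)\propto P_X(a)\exp\{2\re(\bar\theta a)-\rho|a|^2\},\qquad a\in\mathcal S.
\]
If $R=X+\rho^{-1/2}Z$ with $X\sim P_X$ and $Z\sim\CN(0,1)$, the posterior of $X$ is $p_{\rho R,\rho}$. Let $\omega(\rho)$ be the MMSE and $C_{\rm SISO}(\rho)=I(X;R)=\int_0^\rho\omega$ \cite{Guo}. With $\tilde X=X-\E[X|R]$, we have \cite{Payaro}
\begin{equation}\label{eq:deriv}
-\omega'(\rho)=\E\Big[\E[|\tilde X|^2\mid R]^2+\big|\E[\tilde X^2\mid R]\big|^2\Big].
\end{equation}

In \eqref{eq:model}, let $A_{ij}\sim\CN(0,1/M)$, $n\sim\CN(0,\sigma^2I)$, $snr=\sigma^{-2}$ and $N/M\to\beta\in(0,\infty)$. Write $\mathbb P_{\beta,\sigma^2}$ for the law of $(A,y,x)$ when $x$ has IID entries from $P_X$. The transfer function of the LD is $\phi(v)=(\sigma^2+\beta v)^{-1}$.

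\begin{assumption}[Single Crossing]\label{as:sc}
The equation $\rho=\phi(\omega(\rho))$ has exactly one positive solution $\rho^*$.
\end{assumption}

Put $v^*=\omega(\rho^*)$. We call $(\beta,\sigma^2)$ \emph{regular} if Assumption~\ref{as:sc} holds and the crossing is transversal, that is, $-\beta\rho^{*2}\omega'(\rho^*)<1$. Under Assumption~\ref{as:sc}, the constrained capacity $\lim I(x;y|A)/N$ equals
\begin{equation}\label{eq:C}
C=C_{\rm SISO}(\rho^*)+\frac1\beta\int_{\rho^*}^{snr}\frac{s-\rho^*}{s^2}\,ds.
\end{equation}
This is the formula of \cite{Barbier,Reeves} as given in \cite[Prop.~1]{Liu}. Our achievability proof takes \eqref{eq:C} as the definition of $C$.

\subsection{Overview of AMP}
Start from $m^0=0$, $z^0=y$ and $v_0=\E|X|^2$, and put $\rho_k=\phi(v_k)$ and $v_{k+1}=\omega(\rho_k)$. Un-coded AMP is
\begin{equation}\label{eq:amp}
r^k=m^k+A^Hz^k,\qquad m_i^{k+1}=\sum_a a\,p_{\rho_kr_i^k,\rho_k}(a),\qquad z^{k+1}=y-Am^{k+1}+\beta\rho_kv_{k+1}z^k.
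\end{equation}
SE \cite{Bayati} states that the pairs $(x_i,r_i^k)$ behave as $(X,R)$ at SNR $\rho_k$. The form we need is derived in Appendix~\ref{app:tools}. Under Assumption~\ref{as:sc}, $v_k\downarrow v^*$.

\subsection{A Sampling Version of LD and NLD}
Let $s=\sigma^{-2}$ denote the current SNR, so that the posterior is $\pi(x)\propto e^{-s|y-Ax|^2}\prod_iP_X(x_i)$. Fix a constant $\gamma$ such that $J=\gamma I-sA^HA\succeq I$ at all SNRs in use whenever $\|A\|_{\rm op}\le2+\sqrt\beta$. A \emph{sweep} maps $x$ to $x'$ by
\begin{subequations}\label{eq:sweep}
\begin{align}
\mathrm{LD:}\quad&w=J^{1/2}x+g,\qquad u=J^{1/2}w+sA^Hy,\qquad g\sim\CN(0,I),\\
\mathrm{NLD:}\quad&x_i'\sim p_{u_i,\gamma}\quad\text{independently}.
\end{align}
\end{subequations}
If the norm bound fails, the sweep does nothing. Completing the square shows that, for $x\sim\pi$, the conditional law of $x$ given $w$ is $\prod_ip_{u_i,\gamma}$. Thus \eqref{eq:sweep} is a Gibbs sampler with a Gaussian auxiliary variable \cite{Martens}, and it is reversible for $\pi$. The \emph{cost} of the sweep is $\log[\pi(x')/\pi(x)]$, which may be negative.

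\section{Capacity Optimality with Feedback}

\subsection{System Model and Main Result}
The channel \eqref{eq:model} is used repeatedly, with independent $(A,n)$ each time. The receiver observes $(A,y)$. After each use it returns $(A,y)$ over a noiseless link, rounded to $O(\log N)$ bits per entry. The two ends share random bits, which may also be sent over this link. Rates are in nats per transmitted symbol.

\begin{theorem}[Capacity Optimality]\label{thm:main}
Suppose that Assumption~\ref{as:sc} holds. For every $R_{\cal C}<C$ there are feedback codes of rate at least $R_{\cal C}$ whose maximal error probability tends to zero as $N\to\infty$. The number of channel uses, the encoding time and the decoding time are polynomial in $N$. In all but a vanishing fraction of the uses, the input symbols are IID with law $P_X$, up to exponentially small rounding of the probabilities.
\end{theorem}

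The code for each $N$ is specified by a bounded number of bounded integers, mainly sweep counts. For uniform PSK, including QPSK, rotating a symbol is equivalent to rotating a column of $A$. The uniform input then maximizes the mutual information, so no feedback code of any complexity exceeds $C$.

We first show how to describe $x$ to a receiver that knows $(A,y)$ at a cost close to $N(H(X)-C)$. We then turn this description into a code.

\subsection{Annealing and the Area Property}
We use two operations on a triple $(A,y,x)$.

\underline{\emph{Removal:}} Choose a set $G$ of positions and a product law $q$ computed from $(A,y)$. Pay $-\log q(x_G)$ and continue with $(A_{G^c},\,y-A_Gx_G,\,x_{G^c})$. This lowers the load.

\underline{\emph{Annealing:}} To raise the noise variance from $\sigma_0^2$ to $\sigma_1^2$, draw a shared $n'\sim\CN(0,I)$ and set
\[
y_k=y+\mu_kn',\qquad \mu_k=\tfrac kK\sqrt{\sigma_1^2-\sigma_0^2},\qquad 0\le k\le K.
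\]
Let $\pi_k$ be the posterior for $(A,y_k)$ at noise variance $\sigma_0^2+\mu_k^2$. Starting from $x^0=x$, obtain $x^k$ from $x^{k-1}$ by a prescribed number of sweeps for $\pi_k$. Pay the costs of all sweeps and continue with $(A,y_K,x^K)$.

\begin{theorem}[Annealing]\label{thm:anneal}
Let $(\beta,\sigma^2)$ be regular for all $\sigma^2\in[\sigma_0^2,\sigma_1^2]$, with fixed point $\rho^*(s)$ at $s=\sigma^{-2}$. For each $\eta>0$ and all large $N$, there is an annealing whose numbers of stages and sweeps are bounded independently of $N$, with the following properties when started from $\mathbb P_{\beta,\sigma_0^2}$. The law of its output has relative entropy at most $\eta N$ with respect to $\mathbb P_{\beta,\sigma_1^2}$, and its expected cost is at most
\[
-M\int_{1/\sigma_1^2}^{1/\sigma_0^2}\frac{s-\rho^*(s)}{s^2}\,ds+\eta N.
\]
\end{theorem}
\begin{IEEEproof}
See Appendices~\ref{app:tools}--\ref{app:anneal}.
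\end{IEEEproof}

Assumption~\ref{as:sc} does not exclude multiple crossings at lower SNRs. We avoid them by lowering the load and the SNR together, so that the fixed point stays in place. Adaptive interpolation \cite{Adaptive} uses a related path.

\begin{proposition}[Area Property]\label{prop:area}
Suppose that Assumption~\ref{as:sc} holds. For each $\epsilon>0$ and all large $N$, a bounded sequence of removals and annealings, started from $\mathbb P_{\beta,\sigma^2}$, removes every symbol at expected cost at most $N(H(X)-C+\epsilon)$. It uses a bounded number of sweeps and AMP iterations.
\end{proposition}
\begin{IEEEproof}
Let $f(\tau)=\sigma^2+\beta\omega(1/\tau)-\tau$ and $\tau^*=1/\rho^*$. Then $f>0$ below $\tau^*$ and $f<0$ above it. Transversality means $f'(\tau^*)<0$. For $\lambda\in[0,1]$, consider the load $\lambda\beta$ and the noise variance $\sigma^2(\lambda)=\lambda\sigma^2+(1-\lambda)\tau^*$. The corresponding function is
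\[
f_\lambda(\tau)=\lambda f(\tau)+(1-\lambda)(\tau^*-\tau).
\]
For $\lambda\le1-\delta$ it satisfies $|f_\lambda(\tau)|\ge\delta|\tau-\tau^*|$ and $f_\lambda'(\tau^*)\le-\delta$. Hence a small change of the noise variance leaves the parameters regular, with fixed point close to $\rho^*$, uniformly in such $\lambda$.

First remove $\delta N$ symbols with uniform $q$, and add independent noise to reach $\sigma^2(1-\delta)$. This costs $O(\delta N)$ and gives exactly the law at $\lambda=1-\delta$. Then lower $\lambda$ to zero in small equal steps. In each step, remove the required symbols using $q=\prod_ip_{\rho_kr^k_i,\rho_k}$ with $k$ large. If any symbols remain, anneal to the new noise variance.

Suppose for now that each operation starts from the exact law $\mathbb P$ at its parameters. By SE, the removals cost $H(X)-C_{\rm SISO}(\rho^*)$ per symbol. By Theorem~\ref{thm:anneal}, the annealings together cost at most $-M\int_{\rho^*}^{snr}(s-\rho^*)s^{-2}ds$. Both statements hold up to errors that are arbitrarily small multiples of $N$. The sum is $N(H(X)-C)$ by \eqref{eq:C}.

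A removal preserves exactness, but an annealing does so only approximately. Choose the accuracies $\eta$ from the last annealing to the first. Once all later operations are fixed, Lemma~\ref{lem:conc}(c) shows that a small enough $\eta$ changes their expected cost by an arbitrarily small multiple of $N$.
\end{IEEEproof}

The two terms of \eqref{eq:C} thus have separate sources. Removal yields $C_{\rm SISO}(\rho^*)$, which is the rate of cascaded AMP and decoding in \cite{Liu}. Annealing yields the second term.

\subsection{The Feedback Code}
\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
\emph{Register.} The transmitter stores the message as an integer $\mathsf Z\ge0$ and updates it as in \cite{Townsend}. Let $B=N^2$, and let $q(a)=n_a2^{-B}$ be a law with integers $n_a\ge1$. Split $\{0,\dots,2^B-1\}$ into intervals of lengths $n_a$.

To \emph{pop} with law $q$, add a fresh shared uniform pad to $\mathsf Z$ modulo $2^B$. If the result has offset $o$ in the interval of $a$, output $a$ and replace $\mathsf Z$ by $n_a\lfloor\mathsf Z/2^B\rfloor+o$. The output has law $q$ regardless of the past. For each pad, the map from the old register to the pair (new register, $a$) is a bijection. Its inverse is called a \emph{push}. The new register is at most $q(a)(\mathsf Z+2^B)$ after a pop, and at most $(\mathsf Z+2^B)/q(a)$ after a push. Accordingly, we charge $\log q(a)$ for a pop and $-\log q(a)$ for a push.

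\emph{One channel use.} The transmitter pops $x$ with law $P_X^{\otimes N}$, sends it, and receives $(A,y)$. It then runs the procedure of Proposition~\ref{prop:area}. Let $\Gamma$ be the joint law of $x\sim\pi$ and $w$. A sweep is carried out as
\[
\text{pop }w\text{ given }x,\qquad\text{push }x\text{ given }w,\qquad\text{pop }x'\text{ given }w,\qquad\text{push }w\text{ given }x'.
\]
All four conditional laws are products, so each is handled one coordinate at a time. The total charge equals the cost of the sweep:
\begin{equation}\label{eq:charge}
\log\frac{\Gamma(w|x)\,\Gamma(x'|w)}{\Gamma(x|w)\,\Gamma(w|x')}=\log\frac{\pi(x')}{\pi(x)}.
\end{equation}
The removed blocks are held until the end and then pushed in reverse order of removal, each with its law $q$.

Given the resulting register, the receiver can undo all of this. It pops the removed blocks in order of removal. This is possible because each law $q$, like each intermediate observation, depends only on $(A,y)$, the shared randomness and the earlier blocks. It then inverts the sweeps from last to first, reinserting the blocks at the proper times, and finally pushes $x$.

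\emph{Rounding.} Clip the real and imaginary parts of the entries of $A,y,n',w$ to $[-N,N]$ and round them to multiples of $N^{-10}$. Round all probabilities to positive multiples of $2^{-B}$. Both ends use the same arithmetic, so inversion stays exact. The rounded and ideal procedures can be coupled to produce the same constellation symbols except with probability $O(N^{-7})$. Outside an event of this order of probability, every probability used is at least $e^{-O(N)}$, and rounding changes the total charge by $O(1)$. The area of a grid cell cancels in \eqref{eq:charge}.

One channel use involves $O(N)$ pops and pushes, so its absolute charges sum to $O(N^3)$. The total charges of different uses are IID, and their mean is at most $-N(C-2\epsilon)$.

\emph{Termination.} Take $L=N^8$ channel uses and messages $\mathsf Z<e^{LN(C-2\epsilon)}$. An operation with charge $c$ changes $\ell=\log\max(\mathsf Z,4^B)$ to at most $\max(\ell+c+2^{-B},\,B\log4)$. By Hoeffding's inequality, with probability $1-o(1)$, the total charge of every final stretch of uses is within $O(N^7\log N)$ of its mean. The final register therefore has $O(N^7\log N)=o(L)$ bits.

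Send this fixed number of bits, one per channel use, with two distinct constant vectors. Each bit has error probability $e^{-\Omega(N)}$. The receiver then undoes the $L$ uses in reverse order and recovers the message. The rate tends to $C-2\epsilon$, and all computations take polynomial time.
\end{IEEEproof}

\subsection{Comparison with Curve Matching}
For a code $\mathcal C$, let $\omega_{\cal C}(\rho)$ be its MMSE per symbol on the Gaussian channel at SNR $\rho$. The matching condition of \cite{Liu} is $\omega_{\cal C}\to\min\{\omega,\phi^{-1}\}$ on $[0,snr]$. The next observation shows that this condition cannot cover the range of Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:match}
For every sufficiently large $\beta$ there is an open interval of SNRs on which Assumption~\ref{as:sc} holds, but no sequence of codes with symbol marginals $P_X$ satisfies the matching condition.
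\end{proposition}
\begin{IEEEproof}
Let $G(\rho)=1/\rho-\beta\omega(\rho)$, so that $\omega-\phi^{-1}=(\sigma^2-G)/\beta$. Put $\rho_1=2/(\beta\omega(0))$. For large $\beta$, $G$ decreases strictly on $(0,\rho_1]$ and $G(\rho_1)<0$. Since $\omega$ decays exponentially, $G$ has a positive maximum on $[\rho_1,\infty)$, say at $\rho_2$. Assumption~\ref{as:sc} holds for all $\sigma^2>G(\rho_2)$. As $\sigma^2\downarrow G(\rho_2)$, we have $\rho_2<snr$, and matching requires $\omega-\omega_{\cal C}$ to become small at $\rho_2$ but not at $\rho_1$.

Pick a uniform position, and let $q$ be the law of its symbol given the position and the outputs at all other positions at SNR $\rho_2$. Then $\omega(\rho_2)-\omega_{\cal C}(\rho_2)$ is the expected excess risk, under prior $q$, of the estimator designed for $P_X$. This excess risk is continuous in $q$. It vanishes only at $q=P_X$, because the posterior mean function determines the prior. A small gap at $\rho_2$ thus forces $q$ to be near $P_X$ with high probability. Since $\omega_{\cal C}(\rho_1)$ is at least the expected MMSE at $\rho_1$ under prior $q$, the gap at $\rho_1$ is small too.
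\end{IEEEproof}

\section{Conclusion}
With noiseless feedback, single crossing suffices to achieve the constrained capacity of an LRMS with a finite constellation in polynomial time. Annealing takes the place of the matched code. We have not treated operating points with several crossings or limited feedback, and we have no explicit bound on the number of sweeps in terms of the gap to capacity.

\appendices
\section{Concentration and Gaussian Conditioning}\label{app:tools}
Except with probability $e^{-\Omega(N)}$, we have $\|A\|_{\rm op}\le2+\sqrt\beta$ and every Gaussian vector drawn has length $O(\sqrt N)$. We work on this event. Its complement contributes $o(1)$ to all expectations below.

Measure vectors by $|\cdot|/\sqrt N$ and matrices by the operator norm. A sequence of scalar or vector functions is \emph{stable} if it is bounded and uniformly continuous in these units, uniformly in $N$. The costs above, divided by $N$, are stable. A \emph{partial sweep} $\sP_G$ applies the NLD only at positions in $G$, and $\sP$ denotes the full sweep. A \emph{run} starts from some $\mathbb P_{\beta,\sigma^2}$ and applies a bounded number of partial sweeps, noise additions and removals.

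\begin{lemma}\label{lem:conc}
(a) A stable scalar function of a run deviates from its mean by $\epsilon$ with probability at most $e^{-cN}$, for some $c>0$ and all large $N$. The same holds conditionally on any initial part of the run. Conditional expectations of stable functions are stable.

(b) A stable vector minus its conditional mean has projection $o(\sqrt N)$, in probability, on any subspace of dimension $o(N)$ chosen independently of the later randomness.

(c) For each stable scalar $\Psi$ and $\epsilon>0$ there is $c_0>0$ with the following property. Start the run instead from the output of another run, whose law has relative entropy at most $c_0N$ with respect to $\mathbb P_{\beta,\sigma^2}$. Then the mean of $\Psi$ changes by at most $\epsilon+o(1)$. The constant $c_0$ does not depend on the other run.
\end{lemma}
\begin{IEEEproof}
Couple two sweeps through the same $g$ and the same uniform variables in the NLD. The vector $u$ is Lipschitz in $(A,y,x,s)$, and the outputs differ at $i$ with probability $O(|u_i-\tilde u_i|)$. Hence integrating out one step preserves stability. A stable scalar is uniformly close to a function that is Lipschitz in the Gaussian variables, including $A$, and Lipschitz in the symbols for the normalized Hamming distance. Apply Gaussian concentration or McDiarmid's inequality to each step, from last to first. This gives (a).

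For (b), apply (a) to a $\frac12$-net of the unit sphere of the subspace, which has $e^{o(N)}$ points. For (c), an event of probability at most $e^{-cN}$ has probability at most $(c_0N+\log2)/(cN)$ under the new law. Take $c_0=c/2$ and apply (a) to the concatenated run.
\end{IEEEproof}

Next consider a procedure that makes polylogarithmically many adaptive products $A\mathsf a$ and $A^H\mathsf b$. It may use side randomness independent of $A$, including the transmitted vector $x^\circ$ and the noise. Let $\mathcal V$ and $\mathcal U$ be the spans of the vectors $\mathsf a$ and $\mathsf b$, and let $\pr$ denote orthogonal projection.

Such a procedure can reproduce a run up to error $o(1)$ with probability $1-o(1)$, by replacing $J^{1/2}$ with a polynomial in $J$ of degree $O(\log N)$. It obtains a conditional mean, such as $\sP^tx$, up to $o(\sqrt N)$ by averaging $\log N$ independent continuations. The following is a form of the conditioning method of \cite{Bayati}.

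\begin{lemma}\label{lem:cond}
(a) We have $\pr_{\mathcal U}^\perp A\,\pr_{\mathcal V}^\perp=\pr_{\mathcal U}^\perp\tilde A\,\pr_{\mathcal V}^\perp$, where $\tilde A$ is a copy of $A$ independent of the transcript.

(b) Let $\mathsf a_j,\mathsf b_j$ be the orthonormalized queries. There are independent $\CN(0,I/M)$ vectors $\mathsf g_j,\tilde{\mathsf g}_j$, independent of the side randomness, such that $W=\sum_j\mathsf g_j\mathsf a_j^H$ and $\widetilde W=\sum_j\tilde{\mathsf g}_j\mathsf b_j^H$ satisfy
\begin{equation}\label{eq:bil}
\mathsf b^HA\mathsf a=\mathsf b^HW\mathsf a+(\widetilde W\mathsf b)^H\mathsf a+o(1)|\mathsf a||\mathsf b|,\qquad \mathsf a\in\mathcal V,\ \mathsf b\in\mathcal U.
\end{equation}
Later queries may depend on the earlier $\mathsf g_j,\tilde{\mathsf g}_j$.
\end{lemma}
\begin{IEEEproof}
By induction on the queries, the unexplored block of $A$ is Gaussian and independent of the past. This is (a). The part of $A\mathsf a_j$ orthogonal to the earlier $\mathsf b_i$ is therefore the projection of a fresh Gaussian vector $\mathsf g_j$, which we complete with auxiliary randomness. Define $\tilde{\mathsf g}_i$ likewise. If $\mathsf b_i$ comes after $\mathsf a_j$, then $\mathsf b_i^HA\mathsf a_j=\mathsf b_i^H\mathsf g_j$ and $\tilde{\mathsf g}_i^H\mathsf a_j\sim\CN(0,1/M)$. The other order is symmetric. The error matrix has polylogarithmically many entries, each of order $M^{-1/2}$.
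\end{IEEEproof}

A net over the coefficients gives a law of large numbers that is uniform over queries of length $O(\sqrt N)$. The empirical law of the coordinates of $(x^\circ,\widetilde W\mathsf b,\widetilde W\mathsf b')$ approaches, with second moments, that of $X$ and an independent circular Gaussian pair with covariances $\mathsf b^H\mathsf b'/M$. The same holds for $(n,W\mathsf a,W\mathsf a')$. It follows by induction that, up to $o(\sqrt N)$,
\begin{equation}\label{eq:rep}
z^k=n+W(x^\circ-m^k),\qquad r^k=x^\circ+\widetilde Wz^k.
\end{equation}
Indeed, the first formula gives $(W\mathsf a)^Hz^k=\mathsf a^H(x^\circ-m^k)+o(N)$. The second gives, by Gaussian integration by parts,
\[
(\widetilde W\mathsf b)^H(x^\circ-m^{k+1})=-\beta\rho_kv_{k+1}\,\mathsf b^Hz^k+o(N).
\]
Insert these in \eqref{eq:bil} and \eqref{eq:amp}, taking the discrepancy in the next formula as the test vector. The induction starts from $(\widetilde W\mathsf b)^Hx^\circ=o(N)$. In particular, \eqref{eq:rep} implies SE.

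\section{Locally Stationary States Solve the AMP Equations}\label{app:tap}
Let $x$ be the current state of an annealing of bounded length. Let $y$, $s$ and $\pi$ be the current observation, SNR and posterior, and put $\cY=(A,y,n')$. Generate $u$ and $x'$ by \eqref{eq:sweep}. Writing $\mathcal L$ for a conditional law, define
\[
d(x)=\tfrac1N\E D\big(\mathcal L(x|\cY)\,\big\|\,\pi\big),\qquad
\mathrm{ep}(x)=\tfrac1N\E D\Big(\mathcal L(x|\cY,u)\,\Big\|\,\prod_ip_{u_i,\gamma}\Big).
\]
The chain rule and data processing give
\begin{equation}\label{eq:ep}
\mathrm{ep}(x)\le d(x)-d(x').
\end{equation}

Fix the current parameters. Suppose that for each $j\ge1$ we have such states, for infinitely many $N$, with $\mathrm{ep}(x)\le1/j$. The bound on the length may depend on $j$. Let $\Lim$ denote the limit in $N$ and then in $j$. These limits, and the further iterated limits below, are taken along ultrafilters. The equilibrium case $x=x^\circ$, before any noise is added, is included with $\mathrm{ep}=0$.

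On stable vector functions of $(\cY,x)$, put $\langle f,f'\rangle=\Lim N^{-1}\E\re f^Hf'$, and complete to a Hilbert space with norm $\|\cdot\|$. By Marton's inequality \cite{Marton}, $x$ can be coupled, given $(\cY,u)$, to an exact NLD sample at expected Hamming distance at most $N\sqrt{\mathrm{ep}/2}$. Under $\Lim$ we may therefore treat $x$ and $x'$ as independent samples from $\prod_ip_{u_i,\gamma}$. Consequently each $\sP_G$ preserves the limiting means of stable scalars, is self-adjoint with $0\preceq\sP_G\preceq I$, and satisfies
\begin{equation}\label{eq:dir}
\cE_G(f):=\langle f,(I-\sP_G)f\rangle=\Lim\tfrac1N\E\Var[f(x')\mid\cY,u,x'_{G^c}].
\end{equation}
Write $\cE$ for the form of $\sP$. Then $\cE_G\le\cE\le\cE_G+\cE_{G^c}$, the second bound being the Efron--Stein inequality. By the spectral theorem, $\sP^t$ converges strongly to the projection $\Pi$ onto the invariant elements. These include all elements that depend only on $\cY$.

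\begin{lemma}\label{lem:tap}
Let $m=\Pi x$, $v=\|x-m\|^2$, $\rho=\phi(v)$ and $\theta=sA^H(y-Am)+\rho m$. Then, with indicators and $p_{\theta,\rho}$ taken coordinatewise,
\begin{equation}\label{eq:tap}
\Pi1_{\{x=a\}}=p_{\theta,\rho}(a)\quad(a\in\mathcal S),\qquad \beta\|A(x-m)\|^2=(s-\rho)/s^2.
\end{equation}
In the equilibrium case, also $v=\omega(\rho)$.
\end{lemma}
\begin{IEEEproof}
Put $e=y-Ax$, $h=sA^He+sx$ and $\kappa=s^2\beta\|e-\Pi e\|^2$. Then
\begin{equation}\label{eq:uh}
u=h+(\gamma-s)x+J^{1/2}g.
\end{equation}
Split the positions into $1/\delta$ nearly equal blocks. For a block $F$, let $\sQ=\sP_{F^c}$ be the sweep that freezes $x_F$. The law of the $\sQ$-trajectory of $(x_{F^c},e)$ depends on $A_F$ only through $y-A_Fx_F$. Define
\[
\hat e=\sQ^te,\qquad \hat h_F=\sQ^th_F=sA_F^H\hat e+sx_F,\qquad \zeta=\sP^t\big(h,(1_{\{x=a\}})_a\big).
\]
After $\Lim$ we let $\delta\to0$ and then $t\to\infty$. We apply Lemma~\ref{lem:cond}(a) to the matrix $A_F$, regarding $A_{F^c}$ as side randomness.

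\emph{Step 1: resampling the block.} Let $x^F$ equal $x'$ on $F$ and $x$ elsewhere. Let $\Delta$ and $\xi$ be $\hat e(x^F)$ and $x_F'$ minus their means given $(\cY,u,x)$. By stability, $|\Delta|^2\le\epsilon_t(\delta)N$, where $\epsilon_t(\delta)\to0$ as $\delta\to0$ for fixed $t$.

Let the transcript compute $x$, $u$ and the two conditional means, and query the mean of $x_F'$. Let $\mathcal V,\mathcal U$ be the query spans at this point. One more query, $x'_F$, determines $\Delta$ up to $o(\sqrt N)$ and enlarges $\mathcal V$ to $\mathcal V'$. By Lemma~\ref{lem:conc}(b), the vectors $\pr_{\mathcal V}\xi$, $\pr_{\mathcal V}A_F^H\Delta$ and $\pr_{\mathcal U}\Delta$ are $o(\sqrt N)$. Also $|\xi|^2\ge c(\delta)N$ with high probability, because $u_i$ is $O(\delta^{-1/2})$ on at least half of $F$. Lemma~\ref{lem:cond}(a) gives
\[
A_F^H\Delta=\frac{\xi^HA_F^H\Delta}{|\xi|^2}\,\xi+\pr_{\mathcal V'}^\perp\tilde A_F^H\pr_{\mathcal U}^\perp\Delta+o(\sqrt N).
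\]
The coefficient of $\xi$ concentrates by Lemma~\ref{lem:conc}(a). The second term has mean squared length at most $\beta\delta\epsilon_t(\delta)N+o(N)$. Hence there is a constant $\alpha_F\in\mathbb C$ such that
\begin{equation}\label{eq:flip}
\vartheta_F=\hat h_F-\alpha_Fx_F\qquad\text{satisfies}\qquad\cE_F(\vartheta_F)\le s^2\beta\delta\epsilon_t(\delta).
\end{equation}
Assemble the blocks into vectors $\hat h$, $\vartheta$ and $\alpha$.

\emph{Step 2: near invariance.} The numbers $b_t=\lim_\delta\sum_F\langle h_F,\sQ^th_F\rangle$ are nonnegative and nonincreasing, so $b_{2t}-b_{3t}\to0$. Since $\sQ$ fixes $x_F$, \eqref{eq:flip} gives
\[
\lim_\delta\cE(\vartheta)\le\lim_\delta\sum_F\big[\cE_F(\vartheta_F)+\cE_{F^c}(\hat h_F)\big]=b_{2t}-b_{2t+1}\to0.
\]
The spectral theorem and dominated convergence give $t\,\cE(\zeta)\to0$. Let $x^{(t)}$ be the result of $t$ steps of $\sQ$ from $x$. Using $I-\sQ^t\preceq t(I-\sQ)$ for $\zeta$, we obtain
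\begin{equation}\label{eq:slow}
\lim_\delta\sum_F\Lim\tfrac1N\E\big|(\hat h_F,\zeta_F)(x^{(t)})-(\hat h_F,\zeta_F)(x)\big|^2\le2(b_{2t}-b_{3t})+2t\,\cE(\zeta)\to0.
\end{equation}

\emph{Step 3: Gaussian fluctuations.} Put $\tilde e=e(x^{(t)})-\hat e(x)$, so that $h_F(x^{(t)})=\hat h_F(x)+sA_F^H\tilde e$. A transcript that computes $x$ and $y-A_Fx_F$ determines the law of $\tilde e$. By Lemma~\ref{lem:cond}(a), $A_F-\tilde A_F$ has bounded norm and rank $o(N)$. By Lemma~\ref{lem:conc}(b), we may replace $A_F^H\tilde e$ by $\tilde A_F^H\tilde e$.

Two conditionally independent copies of $\tilde e$ have inner product $o(N)$, and $s^2|\tilde e|^2/M$ concentrates. Its limit is $s^2\beta(\|e\|^2-\|\sQ^te\|^2)$. This tends to $\kappa$, since $\sQ^te\to\sP^te$ as $\delta\to0$. The inner products of the two copies with a column of $\tilde A_F$ are therefore asymptotically independent Gaussians. As in \cite{DF}, the conditional mean of any bounded Lipschitz function of one inner product then has vanishing variance. Thus, given $(\cY,x)$, the law of $h_i(x^{(t)})-\hat h_i(x)$ approaches $\CN(0,\kappa)$, in probability and on average over $i\in F$.

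\emph{Step 4: one coordinate.} Consider the limit law of $(x,u,h,\vartheta,\alpha,\zeta)$ at a uniformly chosen position. It exists by tightness. Indeed, $\|\hat h\|\le\|h\|$, and \eqref{eq:flip} bounds $\sum_F|\alpha_F|^2\cE_F(x_F)$. This sum is the average of $|\alpha_i|^2$ times the variance of $p_{u_i,\gamma}$, which is positive and continuous in $u_i$.

Write $\Xi=(\vartheta,\alpha,\zeta)$. The limit law has two properties.
\begin{itemize}
\item Given $(\Xi,x)$, we have $h\sim\CN(\vartheta+\alpha x,\kappa)$. This follows from Step~3 and \eqref{eq:slow}, because $x^{(t)}$ and $x$ have the same limiting statistics. By \eqref{eq:uh} and $J_{ii}\to\gamma-s$, given $(\Xi,x)$ we also have $u\sim\CN(\vartheta+(\alpha+\gamma-s)x,\ \kappa+\gamma-s)$.
\item Given $(\Xi,u)$, we have $x\sim p_{u,\gamma}$. This follows from \eqref{eq:dir} and Step~2, which show that $\vartheta$ and $\zeta$ are asymptotically functions of $(\cY,u)$.
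\end{itemize}
Apply Bayes' rule to the first property and compare with the second. The dependence on $u$ forces $\alpha=\kappa$. The remaining factors show that $x\sim p_{\vartheta,s-\kappa}$ given $\Xi$.

\emph{Step 5: conclusion.} For a bounded Lipschitz $\psi$, Step~2 gives $\cE(\psi(\vartheta,\zeta))\to0$. Hence $\langle f-\sP^Tf,\psi(\vartheta,\zeta)\rangle\to0$ for fixed $T$ and $f$. Let $T\to\infty$. For $f=h$ and $f=1_{\{x=a\}}$, the variable $\Pi f$ is a component of $\zeta$ in the limit law, so $\E[f|\Xi]=\Pi f$. Therefore
\[
\Pi1_{\{x=a\}}=p_{\vartheta,s-\kappa}(a),\qquad \vartheta=\Pi h-\kappa m,\qquad \langle x-m,h-\Pi h\rangle=\kappa v.
\]
By the definition of $h$, the last inner product also equals $sv-\kappa/(s\beta)$. Solving gives $s-\kappa=\phi(v)=\rho$. Hence $\vartheta=\theta$, and \eqref{eq:tap} follows.

In the equilibrium case, $y-A_Fx_F=A_{F^c}x_{F^c}+n$, so $\hat e$ is independent of $(A_F,x_F)$. In the limit, $\vartheta-\rho x$ is then a centered Gaussian independent of $x$, with variance $s^2\beta\|\Pi e\|^2=s-\kappa=\rho$. Thus $v=\omega(\rho)$.
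\end{IEEEproof}

\begin{lemma}\label{lem:eq}
Let Assumption~\ref{as:sc} hold and $(A,y,x)\sim\mathbb P_{\beta,\sigma^2}$. Put $\hat x=\E[x|A,y]$ and $I(s)=I(x;y|A)$. Then
\[
\lim_k\limsup_N\tfrac1N\E|m^k-\hat x|^2=0,\qquad
\lim_T\limsup_N\tfrac1N\E|\sP^Tx-\hat x|^2=0,\qquad
\frac{I'(s)}M\to\frac{s-\rho^*}{s^2}.
\]
\end{lemma}
\begin{IEEEproof}
Along any ultrafilter, Lemma~\ref{lem:tap} and single crossing give $v=v^*$. Jensen's inequality gives $\E|x-\hat x|^2\ge\E|x|^2-\E|\sP^tx|^2$, so the limiting MMSE is at least $v^*$. By SE it is at most $v_k\to v^*$. Orthogonality now gives the first claim and $\lim_t\Lim N^{-1}\E|\sP^tx-\hat x|^2=0$. For each $N$ this error is nonincreasing in $t$, and the ultrafilter is arbitrary, so the second claim follows. The third follows from \eqref{eq:tap} and the I-MMSE relation $I'(s)=\E|A(x-\hat x)|^2$ \cite{Guo}.
\end{IEEEproof}

\section{Isolation of the AMP Fixed Point}\label{app:iso}
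Keep the setting of Appendix~\ref{app:tap}, with regular parameters. By Lemma~\ref{lem:eq} and \eqref{eq:rep}, the iterates $(m^k,r^k,z^k)$ converge in the Hilbert space to some $(m^*,r,z)$. The laws $\nu^*=p_{\rho^*r,\rho^*}$ have means $m^*$ and average variance $v^*$. By \eqref{eq:amp},
\[
A^Hz=r-m^*,\qquad\rho^*r=sA^H(y-Am^*)+\rho^*m^*.
\]
So $\nu^*$ solves the same equations as the laws $\nu=p_{\theta,\rho}$ of Lemma~\ref{lem:tap}. The next lemma is a counterpart, for complex constellations and computed solutions, of the local convexity theorem of \cite{CFLM}.

\begin{lemma}\label{lem:iso}
There is $\varepsilon_0>0$, uniform on compact sets of regular parameters, such that $\|\nu-\nu^*\|<\varepsilon_0$ implies $\nu=\nu^*$.
\end{lemma}
\begin{IEEEproof}
Put $\Delta=\nu-\nu^*$, $\varepsilon=\|\Delta\|$ and $q=m-m^*$. Here $\E$ denotes the limiting average over positions. We represent $m$ and $m^*$ by $\sP^tx$ and $m^k$, and let $t,k\to\infty$ last. Subtracting the two sets of fixed-point equations gives
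\begin{equation}\label{eq:sym}
\E\sum_a\Delta\log\frac{\nu}{\nu^*}=-2s\|Aq\|^2+(\rho+\rho^*)\|q\|^2+\beta\rho\rho^*(v-v^*)^2.
\end{equation}
Replacing $\rho$ by $\rho^*$ changes the right side by $O(\varepsilon^3)$. Write
\[
\tau=1/\rho^*,\qquad K_1=\tau^2/\beta,\qquad K_2=\sigma^2\tau/\beta=K_1-\tau v^*,\qquad \chi=-\omega'(\rho^*).
\]
Regularity says $\chi<K_1$.

\emph{Step 1: a lower bound for $\|Aq\|$.} Apply Lemma~\ref{lem:cond}(b) to a procedure that computes AMP and $q$, and also queries $\mathsf b=\rho^*\pr_z^\perp Wq$. Put $\xi=\widetilde W\mathsf b$. Since $\mathsf b\perp z$, the coordinates of $\xi$ are in the limit circular Gaussian and independent of $(x^\circ,r)$. Up to errors that are negligible in our limits, \eqref{eq:bil} and \eqref{eq:rep} give $|z|^2=M\tau$, $|\xi|^2=\beta|\mathsf b|^2$, and
\begin{align*}
\tau|\mathsf b|^2&=\rho^*|q|^2-\rho^{*2}|(x^\circ-m^*)^Hq|^2/M,\\
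s|\pr_zAq|^2&=s\rho^*|(r-m^*)^Hq|^2/M,\\
s|\pr_z^\perp Aq|^2&\ge2\re\mathsf b^HAq-\sigma^2|\mathsf b|^2=(\tau+\beta v^*)|\mathsf b|^2+2\re\xi^Hq.
\end{align*}
Thus $\|\xi\|^2\le\|q\|^2/K_1$ and
\begin{equation}\label{eq:low}
s\|Aq\|^2-\rho^*\|q\|^2\ge2\re\E\bar\xi q+v^*\|\xi\|^2-\frac{|\E\,\overline{(x^\circ-m^*)}\,q|^2}{K_1}+\frac{|\E\,\overline{(r-m^*)}\,q|^2}{K_2}.
\end{equation}

\emph{Step 2: reduction to one coordinate.} For $a\in\mathcal S$, put $\tilde a=a-m^*$ and
\[
f_0=2\re(\bar\xi\tilde a),\quad f_1=|\tilde a|^2-\Var\nu^*,\quad f_2=\re\big(\overline{(r-m^*)}\,\tilde a\big),\quad f_3+\mathrm if_4=\overline{(x^\circ-m^*)}\,\tilde a.
\]
Let $\nu_0=(\nu+\nu^*)/2$, $[f,f']=\E\sum_a\nu_0ff'$ and $\ell=\Delta/\nu_0$. The logarithmic mean is at most the arithmetic mean, so the left side of \eqref{eq:sym} is at least $[\ell,\ell]\ge\varepsilon^2$. Also $v-v^*=[f_1,\ell]-\|q\|^2$.

Let $[\cdot,\cdot]_*$ be the same inner product with $\nu^*$ in place of $\nu_0$. Then $[f_0,f_0]_*=2v^*\|\xi\|^2$ and $[f_0,f_i]_*=0$ for $i\ge1$. After $f_0$ is divided by $\|\xi\|$, all five functions have bounded fourth moments, so their two Gram matrices differ by $O(\varepsilon)$. If $\xi=0$, omit $f_0$. Combine \eqref{eq:sym} and \eqref{eq:low}, and complete the square with $\ell'=\ell+f_0$:
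\begin{equation}\label{eq:quad}
[\ell',\ell']\le\frac{[f_1,\ell']^2}{K_1}-\frac{2[f_2,\ell']^2}{K_2}+\frac{2[f_3,\ell']^2+2[f_4,\ell']^2}{K_1}+O(\varepsilon^3).
\end{equation}

\emph{Step 3: the form on the right has largest eigenvalue below one.} We check this for $[\cdot,\cdot]_*$. It then holds for small $\varepsilon$ by continuity in the Gram matrix.

Since $\E[x^\circ|r]=m^*$, the functions $f_3,f_4$ are orthogonal to $f_1,f_2$. By \eqref{eq:deriv}, their Gram matrix has largest eigenvalue $\chi/2$. Their part of the form therefore has eigenvalues at most $\chi/K_1<1$.

For $f_1,f_2$, identify $\mathbb C$ with $\mathbb R^2$ and sum over repeated indices. Let $c_{jk}$, $c_{jkl}$, $c_{jkln}$ be the cumulants of $\nu^*$, so that $\chi=2\E c_{jk}c_{jk}$. Differentiating a cumulant in $r_j$ appends the index $j$ and multiplies by $2\rho^*$. With $d=r-m^*$, integration by parts gives $\E[d_j\varphi(r)]=\frac\tau2\E\,\partial_j\varphi$. Hence
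\begin{align*}
b:=[f_1,f_2]_*&=\E\,d_jc_{jkk}=\E\,c_{jjkk}=[f_1,f_1]_*-\chi,\\
[f_2,f_2]_*&=\E\,d_jc_{jk}d_k=b+(\tau v^*-\chi)/2.
\end{align*}
Put $K_3=[f_2,f_2]_*+K_2/2=b+(K_1-\chi)/2$. Then $K_3>0$ and $K_3>b$. The Sherman--Morrison formula gives
\[
\sup_f\frac{[f_1,f]_*^2}{[f,f]_*+2[f_2,f]_*^2/K_2}=[f_1,f_1]_*-\frac{b^2}{K_3}=\chi+\frac b{K_3}\cdot\frac{K_1-\chi}2<K_1.
\]
This proves the claim.

\emph{Step 4: conclusion.} By Step~3 and \eqref{eq:quad}, $[\ell',\ell']=O(\varepsilon^3)$. Now $q=\sum_a\nu_0\ell\tilde a$ differs from $-\sum_a\nu^*f_0\tilde a$ by $O(\varepsilon^{3/2})$ in norm. Here we used that $\Delta$ is bounded, so its $L^4$ norm is $O(\varepsilon^{1/2})$, while that of $\xi$ is $O(\varepsilon)$. By \eqref{eq:deriv},
\[
\Big\|\sum_a\nu^*f_0\tilde a\Big\|^2=\chi\|\xi\|^2\le(\chi/K_1)\|q\|^2.
\]
Hence $\|q\|$ and $\|\xi\|$ are $O(\varepsilon^{3/2})$, and $\varepsilon^2\le[\ell,\ell]=O(\varepsilon^3)$. All constants are locally uniform in the parameters, which proves the lemma.
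\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:anneal}}\label{app:anneal}
\begin{lemma}\label{lem:gap}
Under the hypothesis of Theorem~\ref{thm:anneal}, there is $c_0>0$ with the following property. For each noise level in the interval and each $\epsilon>0$, there is $\epsilon'>0$ such that, for annealings of any bounded length and all large $N$,
\[
d(x)\le c_0\quad\text{and}\quad\mathrm{ep}(x)\le\epsilon'
\]
imply that $\E|y-Ax|^2$ and $\E\re n'^H(y-Ax)$ are within $\epsilon N$ of their values for $x\sim\pi$.
\end{lemma}
\begin{IEEEproof}
Fix a small $\delta>0$ and a noise level. By Lemma~\ref{lem:eq}, we can choose $T$ and $k$ such that $\|m^k-m^*\|^2=v_k-v^*<\delta^2$ and the stable scalar
\[
\Psi=N^{-1/2}|\sP^Tx-m^k|+\big||x|^2/N-\E|X|^2\big|
\]
has equilibrium mean below $\delta/2$ for large $N$. This mean is continuous in the noise level, uniformly in $N$, and so is $v_k-v^*$. By compactness, finitely many pairs $(T,k)$ give mean below $\delta$ and $\|m^k-m^*\|<\delta$ over the whole interval. Lemma~\ref{lem:conc}(c) then gives one $c_0$ such that $d(x)\le c_0$ implies $\E\Psi\le2\delta+o(1)$.

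Suppose the claim fails. Then there are counterexamples with $\mathrm{ep}\le1/j$ for every $j$, and Appendix~\ref{app:tap} applies to them. Since $\Pi$ is a contraction, $\|m-m^*\|=O(\delta)$. Since $v=\|x\|^2-\|m\|^2$, also $|v-v^*|=O(\delta)$. Lemma~\ref{lem:tap} then gives $\|\nu-\nu^*\|=O(\delta)$. If $\delta$ was chosen small enough, Lemma~\ref{lem:iso} gives $m=m^*$ and $\rho=\rho^*$.

The two normalized means are $\|y-Am\|^2+\|A(x-m)\|^2$ and $\langle n',y-Am\rangle$. By \eqref{eq:tap} and Lemma~\ref{lem:eq}, they equal their equilibrium values. This is a contradiction.
\end{IEEEproof}

We now build the schedule. Let
\[
H_\mu(x)=\frac{|y_0+\mu n'-Ax|^2}{\sigma_0^2+\mu^2},\qquad
\Phi(\mu)=\E\log\sum_xP_X^{\otimes N}(x)e^{-H_\mu(x)}=-I\Big(\frac1{\sigma_0^2+\mu^2}\Big)-M.
\]
Since $-\Phi'$ is the posterior mean of $\partial_\mu H_\mu$, averaged over $\cY$, we have
\[
\E D(\pi_k\|\pi_{k+1})=\Phi(\mu_{k+1})-\Phi(\mu_k)-(\mu_{k+1}-\mu_k)\Phi'(\mu_k)+O(N/K^2).
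\]
The derivative $I'$ is monotone and $O(N)$, so $\Phi'$ has total variation $O(N)$. The sum of these divergences is therefore $O(N/K)$. Given $\eta'\le c_0$, fix $K$ so that the sum is at most $\eta'N/2$.

Put $\Lambda_k=\E\log[\pi_k(x^k)/\pi_{k+1}(x^k)]$. Changing the target from $\pi_k$ to $\pi_{k+1}$ increases $Nd$ by exactly $\Lambda_k$, and sweeps do not increase it. We choose the sweep counts inductively so that
\begin{equation}\label{eq:work}
\Lambda_k\le\E D(\pi_k\|\pi_{k+1})+\eta'N/(2K).
\end{equation}
This holds for $k=0$, since $x^0\sim\pi_0$. If it holds before stage $k$, then $d\le\eta'\le c_0$ throughout that stage. By \eqref{eq:ep}, one of the first $\lceil\eta'/\epsilon'\rceil$ states of the stage has $\mathrm{ep}\le\epsilon'$. End the stage there. The difference $H_{\mu_{k+1}}-H_{\mu_k}$ is a linear combination of the two statistics in Lemma~\ref{lem:gap} and a term free of $x$. A small enough $\epsilon'$, independent of $N$, therefore gives \eqref{eq:work}.

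We obtain $\sum_k\Lambda_k\le\eta'N$ and $d(x^K)\le\eta'$. By convexity of relative entropy, the latter gives the first assertion of the theorem when $\eta'\le\eta$. The costs of the sweeps telescope, and their expected total is
\[
\E\log\pi_K(x^K)-\E\log\pi_0(x^0)+\sum_{k<K}\Lambda_k.
\]
The middle term contributes $H(x^\circ|A,y_0)$. Apart from its normalizing constant, which does not depend on $x$, the function $N^{-1}\log\pi_K(x)$ is stable. By Lemma~\ref{lem:conc}(c), the first term is at most $-H(x^\circ|A,y_K)+\eta N/3$ when $\eta'\le\eta/3$ is small enough. The expected cost is thus at most $I(\sigma_1^{-2})-I(\sigma_0^{-2})+2\eta N/3$. Lemma~\ref{lem:eq} and dominated convergence complete the proof.\hfill\IEEEQED

\end{document}
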